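# The Value of Supervision in Hypergraph Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph reconstruction asks for the group interactions behind a graph that records only which pairs interacted. Wang and Kleinberg argued that the task needs a training hypergraph from the same domain. We determine what such supervision is worth when hyperedges have bounded size and appear independently. Their probabilities may be arbitrary, provided few hyperedges use a pair that is nearly certain to be an edge.

Whatever a supervised learner can reconstruct almost exactly on $n$ nodes can be reconstructed, to any fixed accuracy, from $O(\log n)$ unlabeled projections. The loss in density is a factor arbitrarily close to 1, and the logarithm is necessary. If a domain can be described with far fewer bits than it has hyperedges, the query graph alone suffices. Both results rest on a uniqueness theorem: two reconstructible models cannot give substantially different explanations of the same graph. We also find the order of the reconstruction threshold for arbitrary hyperedge probabilities with bounded pair loads. The results are statistical, and we do not claim efficient learners.

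## 1 Introduction

Many networks are shadows of group events. A paper, a conversation or a protein complex involves a set of participants, but the data often keep only the pairs within each set. Undoing this projection is the problem of hypergraph reconstruction.

Wang and Kleinberg [20] showed that generic principles, such as taking all maximal cliques or using as few cliques as possible, can fail badly. They proposed learning the reconstruction from a second, fully observed hypergraph, and they regarded this training data as necessary. It is also expensive. Proximity sensors produce a new projected graph every day, while a single labeled day requires surveying the participants. This raises the question that we answer here: *what can be reconstructed with a training hypergraph that cannot be reconstructed without one?*

**The challenge.** A learner without labels cannot measure its own error. It cannot in general estimate the domain either, since there may be far more unknown probabilities than observed edges. Moreover, the supervised learner it competes with is arbitrary. That learner may use every bit of its training data and may break when one edge changes.

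**Previous work.** Bresler, Guo and Polyanskiy [3] began the study of reconstruction thresholds. Together with Yao [4], they found the critical exponents for uniform random hypergraphs. Gong, Li and Xu [9] added noise. Morgan and Guo [13] gave a sufficient condition when hyperedges have several sizes, with one probability for each size. These results concern specific distributions that are homogeneous or nearly so. To our knowledge, no earlier theorem bounds the advantage of supervised over unsupervised reconstruction.

**Our approach.** We show that a reconstructible model that fits the projection must also be right about the hyperedges. We then show that, conditioned on modest side information, an unknown domain behaves like a known reconstructible model. Together these facts let a learner dispense with labels.

**Contributions.**

- **The value of a training hypergraph.** For every family of unsaturated domains, a labeled hypergraph can be replaced by $O(\log n)$ unlabeled projections on the same nodes, without moving the reconstruction threshold (Theorem 4, Corollary 2). Some families need $\Omega(\log n)$ (Theorem 5).
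- **Reconstruction from the query alone.** With $m$ hyperedges and a family of metric entropy $o(m)$, a single rule reaches the threshold of an oracle that knows the domain (Theorem 3).
- **Which domains are reconstructible.** The order of the threshold is set by the probability that a clique is a hyperedge (Theorem 1). Reconstructible domains agree on every projection they share (Theorem 2).
- **Where labels are indispensable.** If pairs are saturated or hyperedges are dependent, one labeled hypergraph can be worth more than any polynomial number of projections (Theorem 5).

## 2 Preliminaries

**Hypergraph and projection.** Fix $d\ge2$ and put $r=\binom d2$. Let $V$ be a set of $n$ nodes and $\mathcal S$ the family of its subsets of sizes $2,\dots,d$. A *hypergraph* is a set $H\subseteq\mathcal S$, and a *graph* is a set of pairs. Write $K_S$ for the set of pairs in $S$. The *projection* of $H$ is $\pi H=\bigcup_{S\in H}K_S$. The distance between two graphs or two hypergraphs is the size of their symmetric difference.

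**Source.** We model a domain by a *source*, which is a vector $\lambda\in[0,\infty)^{\mathcal S}$. A sample $H\sim\lambda$ contains each $S$ independently with probability $1-e^{-\lambda_S}$. The *mass* of $\lambda$ is $|\lambda|=\sum_S\lambda_S$. The source $t\lambda$ is the same domain observed $t$ times as long, and we call $t$ the *density*.

**Load.** A *fragment* is a nonempty subset of some $K_S$. For a fragment $F$, let
$$\lambda(F)=\sum_{S:\,F\subseteq K_S}\lambda_S,\qquad q(F)=\Pr_{H\sim\lambda}[F\subseteq\pi H].$$
The *load* of a pair $e$ is $\lambda(e)=\lambda(\{e\})$. The pair is an edge with probability $1-\exp(-\lambda(e))$.

**Conventions.** Fix $L\ge1$ and $\eta\in(0,1]$, and put $\tau=1+\eta$. The parameter $m$ is the scale of the number of hyperedges. Positive constants $c,C$ depend only on $d$ and $L$. In a statement "for every $\varepsilon$ there is $\delta$", the number $\delta$ depends only on $\varepsilon,d,L,\eta$, and $m$ is assumed large in terms of these. None of them depends on $n$.

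**Definition 1.** A set $S\in\mathcal S$ is *heavy* if it contains a pair of load greater than $L$, and *light* otherwise. A source with $|\lambda|\le m$ is *$\delta$-unsaturated* if its heavy sets have total mass at most $\delta m$. It is *bounded* if no set is heavy.

## 3 Task Definition

A *rule* is a possibly randomized map $f$ from graphs to hypergraphs. Its *error* on $H$ is $|f(\pi H)\,\triangle\,H|$. It *$\delta$-solves* a source if its error is at most $\delta m$ with probability at least $1-\delta$.

- **Supervised input:** the query $\pi H$ and independent training hypergraphs from the same unknown source.
- **Unsupervised input:** the query $\pi H$ and $N-1$ further independent projections from that source, on the same nodes. When $N=1$, there is no training data of any kind.
- **Output:** an estimate of $H$.
- **Evaluation:** the error divided by $m$. For an unsaturated source of mass $m$, we have $|H|\ge cm$ with high probability. Error $\varepsilon m$ then gives a Jaccard score, the metric of [20], of at least $1-C\varepsilon$.

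**Definition 2.** A source $\lambda$ is *$\delta$-decodable* if it is $\delta$-unsaturated and, for $H\sim\tau\lambda$, some rule has error at most $\delta m$ with probability at least $e^{-\delta m}$.

The rule may depend on $\lambda$. For a fixed source, a supervised learner with any amount of training data is a randomized rule. So an unsaturated source is decodable as soon as any method succeeds on it at density $\tau$.

## 4 Structural Analysis

We first ask two questions about known sources. **Q1.** Which sources can be reconstructed? **Q2.** Can two such sources explain one graph in different ways? All proofs are in Appendix A.

For $H\sim\lambda$, let
$$\rho(S)=\Pr[S\in H\mid K_S\subseteq\pi H],$$
with $\rho(S)=0$ if $\lambda_S=0$. This is a single-clique analogue of the statistic $\rho(n,k)$ of [20]. For $0<\alpha\le1$, call $S$ *$\alpha$-faint* if $\rho(S)<\alpha$. Let $u(\alpha)m$ be the total mass of the $\alpha$-faint sets.

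**Theorem 1.** *Let $\lambda$ be bounded and $H\sim t\lambda$.*

*(a) Let $1\le t\le2$. If a rule outputs at most $\beta m$ sets, the probability that its output contains at least $j$ $\alpha$-faint members of $H$ is at most $e^{(\beta+C)m}(C\alpha)^j$. Consequently, for every $\theta>0$ there are $\alpha,\delta>0$ such that, if $u(\alpha)>\theta$, every rule has probability less than $e^{-\delta m}$ of achieving error at most $\delta m$.*

*(b) Let $0<t\le1$. The rule that outputs the inclusion-maximal sets among the cliques that are not $\alpha$-faint has expected error at most $C\,(u(\alpha)+t/\alpha)\,tm$.*

**Corollary 1.** *Take a sequence of bounded sources with $|\lambda|=m\to\infty$. The following are equivalent.*

1. *Whenever $t\to0$ and $tm\to\infty$, some rule has error $o(tm)$ with probability $1-o(1)$ on $t\lambda$.*
2. $\lim_{\alpha\to0}\limsup u(\alpha)=0$.

For example, let $d\ge3$ and give every $d$-set probability $p=n^{-d+1+b}$, where $0<b<1$. A $d$-set is a clique with probability $\Theta(p+n^{(b-1)r})$ [4, Theorem 2.2]. So $\rho$ is bounded away from zero exactly when $b\le(d-1)/(d+1)$, which is the partial recovery exponent of [4].

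The answer to Q2 is our main structural result.

**Theorem 2 (Uniqueness).** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. For any two $\delta$-decodable sources $\lambda,\lambda'$, there are sets of hypergraphs $\mathcal T,\mathcal T'$ such that*
$$\Pr_\lambda[\mathcal T]\ge1-e^{-\delta m},\qquad\Pr_{\lambda'}[\mathcal T']\ge1-e^{-\delta m},$$
*and all $H\in\mathcal T$, $H'\in\mathcal T'$ satisfy*
$$|\pi H\,\triangle\,\pi H'|\le\delta m\ \Longrightarrow\ |H\,\triangle\,H'|\le\varepsilon m .$$

The proof has two cases. If the sources are far apart, a count of small subgraphs separates their projections. If they are close, we add random hyperedges to both samples. The added hyperedges serve as a validation set, and they force the two explanations to agree.

**Summary.** A source is reconstructible, up to the order of its density, when its typical hyperedges are not faint. A learner never has to choose between two reconstructible sources that fit its data, because they give the same answer.

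## 5 Reconstruction Framework

### 5.1 Overview

We apply Theorem 2 in two ways. If the family of sources is small, we search all of them for a typical explanation of the query. If the family is arbitrary, we use further projections to reduce to sources that the theorem can compare.

### 5.2 Reconstruction from the Query Alone

**Theorem 3.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\mathcal P$ be a family of $\delta$-decodable sources. Suppose it has a subfamily of size at most $e^{\delta m}$ that comes within $\ell_1$-distance $\delta m$ of every member. Then there is one rule $f$ such that, for every $\lambda\in\mathcal P$, with probability at least $1-e^{-\delta m}$ over $H\sim\lambda$,*
$$|f(G)\,\triangle\,H|\le\varepsilon m\quad\text{for every graph } G \text{ with } |G\,\triangle\,\pi H|\le\delta m .$$

The covering condition holds for any family with $o(m/\log n)$ bounded real parameters and a Lipschitz constant polynomial in $n$. Closing a family under relabeling of nodes costs a further factor $n!$. So when $m\gg n\log n$, the theorem covers the decodable members of degree-corrected block models with a bounded number of blocks, and of Lipschitz latent-space models of bounded dimension.

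This is the inductive setting of [20], in which node identities carry no information. Even unlimited training data cannot raise the density at which such families are almost exactly reconstructible by a factor $1+\eta$, for any fixed $\eta>0$.

### 5.3 Reconstruction from Unlabeled Projections

The next theorem places no restriction on the number of sources.

**Theorem 4 (Main theorem).** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\mathcal F$ be any nonempty set of deterministic rules, and let*
$$N\ge\frac1\delta\Big(1+\frac{\log|\mathcal F|}{m}\Big).$$
*There is an unsupervised learner using $N$ projections that $\varepsilon$-solves every $\delta$-unsaturated source $\lambda$ for which some $f\in\mathcal F$ $\delta$-solves $\tau\lambda$.*

A supervised learner is a set of rules indexed by training data, and one training hypergraph holds $O(m\log n)$ bits. This gives the comparison we set out to make.

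**Corollary 2.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\mathcal P$ be any family of $\delta$-unsaturated sources. Suppose a supervised learner with $k\ge1$ training hypergraphs $\delta$-solves $\tau\lambda$ for every $\lambda\in\mathcal P$. Then an unsupervised learner with $\lceil\delta^{-1}k\log n\rceil$ projections $\varepsilon$-solves every $\lambda\in\mathcal P$.*

The proof of Theorem 4 has four steps.

1. A successful rule yields a shortlist of cliques that contains almost all true hyperedges and has a short description.
2. After conditioning on a small share of the labels, the shortlisted hyperedges of the query are nearly independent.
3. The source that describes them is decodable.
4. The learner samples all this side information from its posterior. Its guess may be wrong, but by Theorem 2 it leads to the same reconstruction.

**Complexity.** The rule of Theorem 3 is an exhaustive search. The learner of Theorem 4 comes from posterior sampling and the minimax theorem. We give no explicit bound on $\delta$.

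## 6 Lower Bounds

**Theorem 5.** *Let $d=3$ and $L=1$. The following hold along a sequence $n\to\infty$.*

*(a) There is a family of bounded sources that is reconstructed exactly, with high probability, from one training hypergraph at every density in $[1,2]$. This holds even if the training nodes are relabeled. Every unsupervised learner that $0.1$-solves the family needs $N\ge(\frac1{30}-o(1))\log_2n$.*

*(b) There are two sources of mass $m$, one of them saturated, that are reconstructed exactly with high probability from one training hypergraph. With $N\le e^{\sqrt n/3}$ projections, every unsupervised learner has error at least $m/2$ with probability at least $\frac12-o(1)$ on one of them.*

*(c) If hyperedges may be dependent, the conclusion of (b) holds for every $N$, even when each pair lies in at most one hyperedge.*

Part (a) makes Corollary 2 tight for one training hypergraph. Its proof also shows that $e^{\delta m}$ in Theorem 3 cannot be raised to $e^{3m}$. Parts (b) and (c) show that neither unsaturation nor independence can be dropped. They identify two mechanisms that can make training data necessary, as Wang and Kleinberg expected.

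## 7 Additional Related Work

**Unsupervised reconstruction** methods based on parsimony and description length appear in [21, 22]. Each commits to one description of the data, whereas our learners compete with an arbitrary family of sources or rules.

**Identifiability** of Boolean OR mixtures from their exact law is known [15]. Lemma 1 below is a stable version that applies to one large sample. The broader question has analogues in the value of labels for classification [5], universal decoding [7] and self-supervised inverse problems [18].

**Techniques.** The encoding in Theorem 1(a) is in the style of [1, 16]. Lemma 2 uses reverse hypercontractivity [14]. The shortlist combines halving [10] with sample compression [11], and plays the role of the clique sampler of [20]. Removing correlations by conditioning is the pinning method [6, 12, 17].

## 8 Conclusion

For unsaturated domains with independent hyperedges of bounded size, a training hypergraph is worth $\Theta(\log n)$ unlabeled projections in the worst case. For families of low complexity, it does not move the threshold at all. Our results concern almost exact reconstruction and ignore running time. It remains open what labels are worth to an efficient learner, or when even the best rule errs on a constant fraction of the hyperedges.

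## A Proofs

### A.1 Tools

**Concentration.** Let $H\sim\lambda$ with $|\lambda|\le2m$, and let $\Phi$ be 1-Lipschitz. The Doob martingale of $\Phi(H)$ has increments at most 1 and total conditional variance at most $2m$. Freedman's inequality [8] gives
$$\Pr\big[\,|\Phi(H)-\mathbb E\Phi(H)|\ge xm\,\big]\le2e^{-x^2m/5}\qquad(0<x\le1).\tag{1}$$
In particular, $\Pr[|H|>4m]\le2e^{-m/5}$. For a sum $X$ of independent indicators, we also use the Chernoff bounds $\Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}$, and $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\,\mathbb EX$.

**Counting.** For $0<k\le M$,
$$\sum_{j\le k}M^j/j!\le(eM/k)^k.\tag{2}$$
This also bounds the number of subsets of size at most $k$ in a set of size at most $M$.

**Change of measure.** For probability measures $P,Q$ and an event $\mathcal E$,
$$P(\mathcal E)\log\frac1{Q(\mathcal E)}\le \mathrm{KL}(P\|Q)+\log2.\tag{3}$$

**Fragments.** Let $\lambda$ be bounded, and put $q(\emptyset)=1$. Then $q(F)\ge1-e^{-\lambda(F)}\ge c\lambda(F)$. Harris's inequality gives $\prod_iq(B_i)\le q(\bigcup_iB_i)$. Summing over fragments $F$, we have $\sum_F\lambda(F)\le2^rm$ and $\sum_{F\supseteq B}\lambda(F)\le2^r\lambda(B)$.

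A *witness* of $F$ is a minimal $\mathcal W\subseteq\mathcal S$ with $F\subseteq\pi\mathcal W$. Assigning each pair of $F$ to a member that covers it partitions $F$ into $|\mathcal W|\le r$ fragments. Hence
$$q(F)\le\sum_{\mathcal W}\Pr[\mathcal W\subseteq H]\le\sum_{\mathcal B\text{ a partition of }F}\ \prod_{B\in\mathcal B}\lambda(B)\le Cq(F).\tag{4}$$

### A.2 Proof of Theorem 1 and Corollary 1

**(a)** Condition on the randomness of the rule $f$. Put $w(B)=\lambda(B)/(2L)\le\frac12$. By (4), each faint $S$ has a partition $\mathcal B_S$ of $K_S$ with $q(K_S)\le C\prod_{B\in\mathcal B_S}w(B)$. The odds of the event $S\in H$ are therefore
$$e^{t\lambda_S}-1\le C(1-e^{-\lambda_S})\le C\alpha\, q(K_S)\le C\alpha\prod_{B\in\mathcal B_S}w(B).$$

For each $H$ in the event, choose a set $X\subseteq H\cap f(\pi H)$ of $j$ faint hyperedges. Encode $H$ by three items:

- the hypergraph $H\setminus X$;
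- the multiset $\mathcal B$ of all fragments in the partitions $\mathcal B_S$, $S\in X$;
- the set $X$, as a subset of $f(\pi H)$.

The first two items determine $\pi H$, so the third has at most $2^{\beta m}$ values. Also,
$$\Pr[H]\le\Pr[H\setminus X]\,(C\alpha)^j\prod_{B\in\mathcal B}w(B).$$
Summed over all multisets, the last product gives $\prod_B(1-w(B))^{-1}\le e^{2^rm}$. Summing over encodings proves the first claim.

Now suppose $u(\alpha)>\theta$, and put $\theta'=\theta/(4+4L)$. The number of faint members of $H$ has mean at least $4\theta'm$. It is at least $2\theta'm$ except with probability $e^{-\theta'm/2}$.

Fix $\delta<\min(\theta'/2,1/5)$, and suppose a rule has error at most $\delta m$ with probability at least $e^{-\delta m}$. Replace its outputs of size above $5m$ by $\emptyset$. It still outputs $\theta'm$ faint members of $H$ with probability at least $e^{-\delta m}/2$. For $\alpha$ small in terms of $\theta$, this contradicts the first claim.

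**(b)** Call a non-faint clique *spurious* if it lies in no member of $H$. All its witnesses in $H$ then have at least two members. By (4), a non-faint $S$ is spurious with probability at most $Ct^2q(K_S)\le Ct^2\lambda_S/\alpha$.

A false output is spurious or, by maximality, lies in a faint member of $H$. A missed hyperedge is faint, or lies in a spurious set, or lies strictly inside another member of $H$. The expected numbers of faint, spurious and strictly nested sets are at most $t\,u(\alpha)m$, $Ct^2m/\alpha$ and $Lt^2m$. Each such set accounts for at most $2^d$ errors. ∎

**Corollary 1.** If condition 2 holds, apply (b) with $\alpha=\sqrt t$.

If it fails, there is $\theta>0$ such that $u(\alpha)>\theta$ along a subsequence with $\alpha\to0$. On that subsequence take $t=\max(\alpha^{1/r},m^{-1/2})$. By (4), clique probabilities under $t\lambda$ are at least $ct^r$ times those under $\lambda$. So the $\alpha$-faint sets are $C\alpha t^{1-r}$-faint for $t\lambda$, and $\alpha t^{1-r}\to0$. Part (a), applied to the source $t\lambda$ at scale $tm$, shows that condition 1 fails. ∎

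### A.3 Proof of Theorem 2

**Lemma 1 (Stability).** *For every $\theta>0$ there is $\gamma>0$ with the following property. If $\lambda,\lambda'$ are bounded and $\gamma$-decodable and $\|\lambda-\lambda'\|_1\ge\theta m$, then some 1-Lipschitz function $\Phi$ of graphs satisfies $|\mathbb E_\lambda\Phi(\pi H)-\mathbb E_{\lambda'}\Phi(\pi H)|\ge\gamma m$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\gamma\to0$ and $m\to\infty$. Along it, the two means of every 1-Lipschitz function differ by $o(m)$, uniformly in the function. We show that $\|\lambda-\lambda'\|_1=o(m)$. Primes refer to $\lambda'$.

*Step 1: counting fragments.* Fix $A\ge1$, and let $\mathcal D$ be any family of fragments with $q(F)\le A\lambda(F)$. We claim that
$$\sum_{F\in\mathcal D}\big(q(F)-q'(F)\big)\le o(m).\tag{5}$$

Let $G=\pi H$ with $H\sim\lambda$. Let $Y_e$ count the $F\in\mathcal D$ with $e\in F\subseteq G$. Condition on $H$ containing a given witness $\mathcal W$ of some $F\in\mathcal D$. If $\tilde F\in\mathcal D$ meets $F$, then $B=\tilde F\cap\pi\mathcal W$ is nonempty. The conditional probability that $\tilde F\subseteq G$ is
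$$q(\tilde F\setminus B)\le\frac{q(\tilde F)}{q(B)}\le\frac{CA\,\lambda(\tilde F)}{\lambda(B)}.$$
For each $B$, these terms sum to at most $CA$, and there are at most $2^{r^2}$ choices of $B$. Summing over $\mathcal W$ and $F$ with (4),
$$\mathbb E\sum_eY_e^2\le CA\sum_{F\in\mathcal D}q(F)\le CA^2m.$$

Let $\Phi_M(G)$ be the largest number of members of $\mathcal D$ that can be chosen inside $G$ with each pair used at most $M$ times. This function is $M$-Lipschitz, and its mean under $\lambda'$ is at most $\sum_{\mathcal D}q'(F)$. Discarding all members through pairs with $Y_e>M$ loses at most $\sum_eY_e^2/M$ of them. So its mean under $\lambda$ is at least $\sum_{\mathcal D}q(F)-CA^2m/M$. The left side of (5) is thus at most $M\cdot o(m)+CA^2m/M$ for every fixed $M$, which proves (5).

*Step 2: recovering $\lambda(F)$.* Call $F$ *$x$-matched* if
$$|\lambda(F)-\lambda'(F)|\le x\min(q(F),q'(F)).$$
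We claim that, for every fixed $x\in(0,1]$,
$$\sum_{F\text{ not }x\text{-matched}}\big(\lambda(F)+\lambda'(F)\big)=o(m).\tag{6}$$

Put $z_B=\exp((-1)^{|B|}\lambda(B))-1$ for each fragment $B$. For $E\subseteq F$, inclusion–exclusion in the exponent gives
$$\Pr[E\cap G=\emptyset]=\exp\Big(-\sum_{S:\,K_S\cap E\ne\emptyset}\lambda_S\Big)=\prod_{\emptyset\ne B\subseteq E}(1+z_B).$$
Substituting this into $q(F)=\sum_{E\subseteq F}(-1)^{|E|}\Pr[E\cap G=\emptyset]$ and expanding,
$$q(F)=(-1)^{|F|}\sum_{\mathcal B}\prod_{B\in\mathcal B}z_B,\tag{7}$$
where $\mathcal B$ ranges over the sets of fragments whose union is $F$.

We prove (6) by induction on $|F|$. Let $y$ be a small constant multiple of $x$. By induction, fragments with a proper subfragment that is not $y$-matched contribute $o(m)$. Consider any other $F$ that is not $x$-matched. By symmetry, assume $\Delta=\lambda(F)-\lambda'(F)>0$.

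In (7), first replace $z_F$ by $z'_F$. The terms containing $z_F$ sum to $(-1)^{|F|}z_F\prod_{\emptyset\ne B\subsetneq F}(1+z_B)$. So the value falls by $a\Delta$, with $c\le a\le C$.

Next replace the other $z_B$ by $z'_B$. We have $|z'_F|\le Cq'(F)$. For proper subfragments, $|z_B|,|z'_B|\le Cq'(B)$ and $|z_B-z'_B|\le Cyq'(B)$. Harris's inequality bounds the change by $Cyq'(F)$. Therefore
$$|q(F)-q'(F)-a\Delta|\le Cyq'(F).$$

For small $y$, this gives $q(F)\ge q'(F)/2$, and hence $\Delta>xq'(F)/2$. The choice of $y$ now yields $c\Delta\le q(F)-q'(F)\le C\Delta$. It follows that
$$q(F)\le\frac Cx\Delta\le\frac Cx\lambda(F),\qquad\lambda(F)+\lambda'(F)\le Cq(F)\le\frac Cx\big(q(F)-q'(F)\big).$$
Applying (5) to these fragments completes the induction.

*Step 3: recovering $\lambda_S$.* Fix $\theta'>0$. By Theorem 1(a) with $t=\tau$, there is $\alpha>0$ for which both sources eventually have $u(\alpha)\le\theta'$. If $S$ is non-faint for at least one source, then $\min(q(K_S),q'(K_S))\le(\lambda_S+\lambda'_S)/\alpha$. By (6), the sum of $|\lambda(K_S)-\lambda'(K_S)|$ over such $S$ is at most $2xm/\alpha+o(m)$ for every $x$, so it is $o(m)$.

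Let $\Delta_s=\sum_{|S|=s}|\lambda_S-\lambda'_S|$. Since $\lambda_S=\lambda(K_S)-\sum_{T\supsetneq S}\lambda_T$,
$$\Delta_s\le o(m)+2\theta'm+2^d\sum_{s'>s}\Delta_{s'}.$$
Downward induction on $s$ gives $\|\lambda-\lambda'\|_1\le C\theta'm+o(m)$. As $\theta'$ was arbitrary, this is a contradiction. ∎

**Lemma 2 (Separation).** *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. Every bounded $\gamma$-decodable source $\lambda$ has a set $\mathcal T_0$ of probability at least $\frac12$ in which any two hypergraphs with $|\pi H\triangle\pi H'|\le\gamma m$ satisfy $|H\triangle H'|\le\varepsilon m$.*

*Proof.* Put $\varepsilon_1=\varepsilon e^{-L}/8$. Choose $\theta$, then $\sigma$, then $\gamma$, each sufficiently small in terms of the earlier parameters and $\eta$. Let $\nu=\tau\lambda$, and let $f$ be the rule from Definition 2.

*Step 1: a short list that rarely fails.* Let $s(H)$ be the probability that $f$ has error at most $\gamma m$ on $H$, so $\mathbb E_\nu s\ge e^{-\gamma m}$. Obtain $H^*$ from $H$ by resampling each coordinate from $\nu$ with probability $\theta$. Put $Ts(H)=\mathbb E\,s(H^*)$.

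Reverse hypercontractivity [14, Corollary 1.11] states that, on any finite product space, $\|Tg\|_{p'}\ge\|g\|_p$ for positive $g$ whenever $p'<p<1$ and $1-\theta\le(1-p)/(1-p')$. It extends to $g\ge0$ by a limit. Taking $p=-p'=\theta/2$ gives
$$\mathbb E(Ts)^{-\theta/2}\le1/\mathbb Es^{\theta/2}\le e^{\gamma m}.$$
With $\gamma\le\theta^2/4$, Markov's inequality yields $\Pr_\nu[Ts\le e^{-\theta m}]\le e^{-\theta^2m/4}$.

Fix $H$ with $|H|\le4m$ and $Ts(H)>e^{-\theta m}$. Write $H^*=H^-\cup Z$. Here $H^-$ is the part of $H$ that was not resampled, and $Z$ consists of the resampled coordinates that came up present. The law of $Z$ does not depend on $H$. Each of $|H\setminus H^-|$ and $|Z|$ exceeds $30\theta m$ with probability at most $2^{-30\theta m}$.

Hence, with probability at least $e^{-\theta m}/2$ over $Z$ and the randomness of $f$, the map $g(G)=f(G\cup\pi Z)$ has this property:

> $(\ast)$ There is $G^-\subseteq\pi H$ with $|\pi H\setminus G^-|\le30r\theta m$ and $|g(G^-)\triangle H|\le61\theta m$.

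Draw $\lceil e^{2\theta m}\rceil$ independent such maps $g_i$. They all fail for $H$ with probability at most $\exp(-e^{\theta m}/2)$. By averaging, we can fix them so that the set $\mathcal X$ of hypergraphs for which no $g_i$ satisfies $(\ast)$ has $\Pr_\nu[\mathcal X]\le e^{-\theta^2m/5}$. Define
$$\mathcal L(G)=\{g_i(G^-):\ i\text{ arbitrary},\ G^-\subseteq G,\ |G\setminus G^-|\le32r\theta m\}.$$
If $|G|\le4rm$ and $\theta$ is small, then (2) gives $|\mathcal L(G)|\le e^{\eta\varepsilon_1m/32}$.

*Step 2: validation.* Draw $H\sim\lambda$ and $P\sim\eta\lambda$ independently, so that $U=H\cup P\sim\nu$. Let $k_e$ be the number of members of $U$ that contain the pair $e$. Call $(H,P)$ *good* if:

1. $|U|\le4m$ and $\sum_ek_e^2\le C_1m$;
2. deleting at most $\sigma m$ members from $U$ never produces a hypergraph in $\mathcal X$;
3. every $X\in\mathcal L(\pi U)$ with $|P\setminus X|\le62\theta m$ has $|U\setminus X|\le\varepsilon_1m$.

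Since $\mathbb E\sum_ek_e^2\le2r(1+2L)m$, condition 1 holds with probability at least $0.99$ for a suitable constant $C_1$.

The odds $e^{\nu_S}-1$ sum to at most $Cm$. So condition 2 fails with probability at most $\Pr_\nu[\mathcal X]\sum_{j\le\sigma m}(Cm)^j/j!$. This is $o(1)$ by (2) and the choice of $\sigma$.

Given $U$, its members lie in $P$ independently, each with probability $(1-e^{-\eta\lambda_S})/(1-e^{-\tau\lambda_S})\ge\eta/2$. We may assume $62\theta\le\eta\varepsilon_1/4$. Then a fixed $X$ violates condition 3 with probability at most $e^{-\eta\varepsilon_1m/16}$. The list depends only on $U$, so a union bound applies when $|U|\le4m$.

Thus $(H,P)$ is good with probability at least $0.98$. Let $\mathcal T_0$ consist of those $H$ for which $(H,P)$ is good with conditional probability at least $\frac34$. Then $\Pr[\mathcal T_0]\ge\frac12$.

*Step 3: comparing two hypergraphs.* Let $H,H'\in\mathcal T_0$ have projections within distance $\gamma m$. With probability at least $\frac12$, a single $P$ is good for both. Fix such a $P$, and put
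$$U=H\cup P,\qquad U'=H'\cup P,\qquad U^-=\{S\in U:K_S\subseteq\pi U'\}.$$
By Cauchy–Schwarz and condition 1,
$$|U\setminus U^-|\le\sum_{e\in\pi U\setminus\pi U'}k_e\le\sqrt{\gamma C_1}\,m\le\sigma m.$$

By condition 2, property $(\ast)$ holds for $U^-$ and some $g_i$. It supplies $X=g_i(G^-)$ with $|X\triangle U|\le62\theta m$. We have $G^-\subseteq\pi U^-\subseteq\pi U'$ and
$$|\pi U'\setminus G^-|\le(\gamma+r\sigma+30r\theta)m\le32r\theta m.$$
So $X\in\mathcal L(\pi U')$. Since $P\subseteq U$, condition 3 for $(H',P)$ gives $|U'\setminus X|\le\varepsilon_1m$. Hence $|H'\setminus(H\cup P)|\le2\varepsilon_1m$, and this holds with probability at least $\frac12$ over $P$.

The members of $H'\setminus H$ avoid $P$ independently, each with probability at least $e^{-L}$. If there were more than $\varepsilon m/2$ of them, the number avoiding $P$ would have mean above $4\varepsilon_1m$. The last event would then have probability $o(1)$. So $|H'\setminus H|\le\varepsilon m/2$, and symmetry finishes the proof. ∎

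*Proof of Theorem 2.* Suppose first that both sources are bounded. Take $\gamma$ from Lemma 2 for $\varepsilon/2$, and put $\theta=\min(1,\gamma/(12r),\varepsilon/12)$.

If $\|\lambda-\lambda'\|_1\ge\theta m$, Lemma 1 gives a function $\Phi$ whose two means differ by at least $\gamma'm$. Let $\mathcal T$ and $\mathcal T'$ consist of the hypergraphs for which $\Phi(\pi H)$ is within $\gamma'm/3$ of the respective mean. The function $\Phi\circ\pi$ is $r$-Lipschitz, so (1) gives the required probabilities. For $\delta<\gamma'/3$, no pair in $\mathcal T\times\mathcal T'$ has projections within distance $\delta m$.

Otherwise, let $\Phi(H)$ be the distance from $H$ to the set $\mathcal T_0$ of $\lambda$. It vanishes with probability at least $\frac12$, so (1) gives $\mathbb E_\lambda\Phi\le\theta m$. Coupling the sources coordinatewise gives $\mathbb E_{\lambda'}\Phi\le2\theta m$. By (1), the set $\mathcal T=\mathcal T'=\{\Phi\le3\theta m\}$ has the required probabilities.

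If two members of this set have projections within $\delta m$, their nearest points in $\mathcal T_0$ have projections within $(\delta+6r\theta)m\le\gamma m$. So the two members are within $(\varepsilon/2+6\theta)m\le\varepsilon m$.

For general sources, let $\delta_1\le\varepsilon$ work in the bounded case for $\varepsilon/2$, and take $\delta=\delta_1/(24r)$. The restriction of $\lambda$ to its light sets is bounded. It is also $\delta$-decodable: sample the heavy part of $\tau\lambda$, add its projection, apply the given rule, and delete the heavy sets from the output.

Let $\mathcal T$ consist of the hypergraphs whose light part lies in the set from the bounded case and whose heavy part has at most $\delta_1m/(4r)$ members. Define $\mathcal T'$ in the same way. Each set has probability at least $1-e^{-\delta_1m}-2^{-6\delta m}\ge1-e^{-\delta m}$. If two projections are within $\delta m$, the projections of the light parts are within $\delta_1m$. The light parts are then within $\varepsilon m/2$, and the heavy parts add at most $\varepsilon m/2$. ∎

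### A.4 Proof of Theorem 3

Take $\delta_0\le\varepsilon$ from Theorem 2 for $\varepsilon/2$, and let $\delta=\delta_0/(14r)$. Let $\mathcal N$ be the given subfamily. For $\lambda\in\mathcal N$, let $\mathcal T_\lambda$ be the intersection of the sets that Theorem 2 assigns to $\lambda$ in the pairs $(\lambda,\lambda')$ and $(\lambda',\lambda)$, for $\lambda'\in\mathcal N$. It has probability at least $1-2e^{(\delta-\delta_0)m}$. Let $f(G)$ be a member of $\bigcup_{\lambda\in\mathcal N}\mathcal T_\lambda$ whose projection is closest to $G$.

Couple $H$ coordinatewise with a sample $H_0$ from the nearest $\lambda_0\in\mathcal N$. With probability at least $1-2^{-6\delta m}-2e^{(\delta-\delta_0)m}\ge1-e^{-\delta m}$, we have $|H\triangle H_0|\le6\delta m$ and $H_0\in\mathcal T_{\lambda_0}$.

In that case $|G\triangle\pi H_0|\le7r\delta m$, so $|\pi f(G)\triangle\pi H_0|\le\delta_0m$. Theorem 2 gives $|f(G)\triangle H|\le(\varepsilon/2+6\delta)m\le\varepsilon m$. ∎

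### A.5 Proof of Theorem 4 and Corollary 2

Suppose the theorem fails for some $\varepsilon$. Take a sequence of counterexamples with $\delta\to0$ and $m\to\infty$. Then $N\to\infty$ and $\log|\mathcal F|=o(Nm)$.

Each instance has finitely many deterministic learners. By the minimax theorem, there is a finitely supported prior on the allowed sources under which every learner has error above $\varepsilon m$ with probability at least $\varepsilon/2$. We construct a learner for this prior that fails with probability $o(1)$. The samples are exchangeable, so we may choose the position of the query among them. We write $h$ for entropy and $I$ for mutual information.

**Setup.** Draw $\lambda$ from the prior, and let $f\in\mathcal F$ be a rule, fixed for each $\lambda$, that $\delta$-solves $\tau\lambda$. Replace its outputs of size above $5m$ by $\emptyset$. It still fails with probability $o(1)$.

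Let each $S$ *arrive* according to an independent Poisson process of rate $\lambda_S$ on $(0,N]$. Let $H_i$ be the set of hyperedges that arrive in $(i-1,i]$, and let $G_i=\pi H_i$. The *pool* is the multiset of all arrivals, without their times. The graph $W=\bigcup_iG_i$ is determined by the pool and is known to the learner.

A *window* is an interval of length $\tau$. An arrival in a window is *missed* if $f$, applied to the projection of that window, does not output it. A window has $o(m)$ missed arrivals in expectation, for three reasons.

- Heavy arrivals contribute at most $2\delta m$.
- The event that $f$ fails contributes $o(m)$, by Cauchy–Schwarz.
- Otherwise at most $\delta m$ distinct sets are missed. The squared arrival counts of light sets have expected sum at most $Cm$, so this case contributes at most $\sqrt{C\delta}\,m$.

**Step 1: a shortlist with a short description.** Let $J=\lceil N^{0.9}\rceil$ and $R=\exp(N^{0.2})$. If the pool has more than $2Nm$ arrivals, which has probability $o(1)$, put $D=\emptyset$ and let $Q$ be a special symbol.

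Otherwise, let $\mathcal L$ be the family of all unions
$$f(A_1)\cup\dots\cup f(A_{\lfloor N/\tau\rfloor}),\qquad A_j\subseteq W,\quad\sum_j|A_j|\le2rNm.$$
By (2), $\log|\mathcal L|\le CNm\log N$. For $Q\subseteq\mathcal S$, consider the members of $\mathcal L$ that contain $Q$. Let $D(Q)$ consist of the sets that lie in at least a $1/R$ fraction of them, with $D(Q)=\emptyset$ if there are none. Then
$$|D(Q)|\le5RNm\le m\exp(N^{1/4}).$$

Cut $(0,N]$ into consecutive windows. Let $P_0$ consist of the hyperedges that arrive, and are not missed, in the windows inside $(0,J]$. One member of $\mathcal L$ contains $P_0$, namely the one formed from the true window projections.

Start from $Q=\emptyset$, and repeatedly add to $Q$ the first element of $P_0\setminus D(Q)$. Each addition divides the number of members containing $Q$ by at least $R$, and that number stays positive. So the process stops with $P_0\subseteq D(Q)$ and $|Q|\le M:=CmN^{0.8}\log N$. Put $D=D(Q)$.

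We claim that the expected number of arrivals outside $D$ is $o(Nm)$. Condition on $\lambda$ and the pool. This fixes the map $Q\mapsto D(Q)$, and each arrival falls in $(0,J]$ independently with probability $J/N$.

Fix $x>0$. If more than $xNm$ arrivals lie outside a given $D(Q)$, then at least $xJm/2$ of them fall in $(0,J]$, except with probability $e^{-xJm/8}$. By (2), the pool has at most $e^{M\log N}=e^{o(Jm)}$ subsets of size at most $M$. So with probability $1-o(1)$ this holds for all of them at once.

For our $Q$, an arrival in $(0,J]$ outside $D$ is missed or lies in a leftover interval of length below 2. The expected number of these is $o(Jm)$. This proves the claim in probability. It follows in expectation because the pool size has second moment $O(N^2m^2)$.

Put $\Theta=(f,Q)$ and $Y_i=(W,G_1,\dots,G_i)$. The pair $(W,\Theta)$ determines $D$. Given $Y_J$, the projections of the windows inside $(0,J]$ can be specified with $2\sum_{i\le J}|G_i|$ bits. The set $Q$ is a subset of the at most $5Jm$ outputs of $f$ on them. Thus
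$$h(\Theta\mid Y_J)\le\log|\mathcal F|+CJm=o(Nm).\tag{8}$$

Call an arrival *marked* if its hyperedge is light and lies in $D$. Let $\mathcal O$ consist of $\lambda$, the pool, and the timed arrivals in $(0,J]$. It determines $Y_J$, $\Theta$ and the marks. Given $\mathcal O$, the other arrival times are independent and uniform on $(J,N]$. So each window after time $J$ has $o(m)$ unmarked arrivals in expectation.

**Step 2: conditioning to obtain independence.** The *record* of a window after time $J$ is a pair $(X,Z)$. Here $X$ is the multiset of its marked arrivals, and $Z$ is the projection of its unmarked arrivals.

Put $a=\exp(-N^{1/4})$. Code $X$ using independent geometric counts of ratio $a$ on $D$. Code $Z$ using independent Bernoulli$(1/N)$ variables on $W$. The total code length is at most $|X|N^{1/4}+2a|D|+|Z|\log N+2|W|/N$. Hence
$$h(X,Z\mid Y_J,\Theta)\le CmN^{1/4}.\tag{9}$$

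Take integers $J\le i<N/2$ and $0\le k<\sqrt N$. Let $\Theta_k$ consist of $\Theta$ and the records of the $k$ consecutive windows that end at time $N$. Put $\mathcal G=\mathcal G_{i,k}=(Y_i,\Theta_k)$.

The *free interval* $(i,N-k\tau]$ has length $T\ge N/4$. The variable $\mathcal G$ is determined by $\mathcal O$ and the timed arrivals outside this interval. Given those, the times inside it are independent and uniform. Let $n_S$ count the marked arrivals of $S$ in the free interval, and define a source $\mu=\mu^{i,k}$ by
$$\mu_S=\mathbb E[n_S\mid\mathcal G]/T.$$

From now on, $(X,Z)$ is the record of the *query window* $(i,i+\tau]$. Consider three quantities:

- $I_1=I(\Theta_k;G_{i+1}\mid Y_i)$;
- $I_2=I(X;Z\mid\mathcal G)$;
- $I_3$, the expected KL divergence of the conditional law, given $\mathcal G$, of the timed marked arrivals in the query window from the Poisson process with rates $\mu$.

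We show that each has average $o(m)$ over $(i,k)$.

*The first quantity.* For fixed $k$, the chain rule, (8) and (9) give $\sum_iI_1\le h(\Theta_k\mid Y_J)=o(Nm)$.

*The second quantity.* Exchange the unmarked arrivals of the query window with those of the last window of the free interval. This preserves the joint law and changes neither $X$ nor $\mathcal G$. So $I_2\le I(X;\mathcal G_{i,k+1}\mid\mathcal G_{i,k})$. For fixed $i$, the chain rule and (9) give $\sum_kI_2\le CmN^{1/4}$.

*The third quantity.* For $0\le s\le\tau$, let $n_S(s)$ count the marked arrivals of $S$ in $(i+s,N-k\tau]$. Put
$$\mu_S(s)=\frac{\mathbb E\big[n_S(s)\mid\mathcal G,\ \text{timed marked arrivals in }(i,i+s]\big]}{T-s}.$$
For independent uniform times, the remaining count divided by the remaining length is both the stochastic intensity and a martingale. Both properties pass to conditional expectations in a smaller filtration. So $\mu(s)$ is the intensity of the marked arrivals given $\mathcal G$, and it is a martingale started at $\mu$.

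Let $\Psi(v)=\sum_Sv_S\log v_S$, which is convex. The likelihood formula for point processes [2, Chapter VI] and the martingale property give
$$
\begin{aligned}
I_3&=\int_0^\tau\mathbb E\sum_S\Big[\mu_S(s)\log\frac{\mu_S(s)}{\mu_S}-\mu_S(s)+\mu_S\Big]\,ds\\
&=\int_0^\tau\big(\mathbb E\Psi(\mu(s))-\mathbb E\Psi(\mu)\big)\,ds\ \le\ \tau\big(\mathbb E\Psi(\mu(\tau))-\mathbb E\Psi(\mu)\big).
\end{aligned}
$$
Given $X$, the times within the query window carry no further information. So $\mu(\tau)=\mathbb E[n(\tau)\mid\mathcal G,X]/(T-\tau)$. Conditioning also on $Z$ can only increase $\mathbb E\Psi$. By exchanging the two windows above, the resulting vector has the law of $\mu^{i,k+1}$. Therefore
$$I_3\le2\big(\mathbb E\Psi(\mu^{i,k+1})-\mathbb E\Psi(\mu^{i,k})\big).$$

Given $\lambda$, the count $n_S$ is zero for heavy $S$. For light $S$ it is at most the number of arrivals of $S$ in the free interval, which is Poisson$(T\lambda_S)$. Thus $\mathbb E\Psi(\mu)\le\sum_S\mathbb E(n_S/T)^2\le Cm$.

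In the other direction, $x\log x\ge x\log a-a$, and $\mu$ is supported on $D$. So $\mathbb E\Psi(\mu)\ge-mN^{1/4}-m$. The sum over $k$ telescopes, and $\sum_kI_3\le CmN^{1/4}$.

We can now fix $(i,k)$ with $I_1+I_2+I_3=o(m)$. The query will be $G_{i+1}$.

**Step 3: the source $\mu$ is decodable.** Take $\delta_0$ from Theorem 2 with accuracy $\varepsilon/4$ and load bound $4L$. We show that, with probability $1-o(1)$, the source $\mu$ is $\delta_0$-decodable for load bound $4L$ and scale $2m$.

Jensen's inequality and the Poisson variance give $\mathbb E(|\mu|-m)_+\le\sqrt{m/T}$. Also, $(y-2L)_+\le(y-\ell)^2$ whenever $\ell\le L$. Apply this with $\ell$ the load of a pair under the light part of $\lambda$. The same argument then gives
$$\mathbb E\sum_e(\mu(e)-2L)_+\le rm/T=o(m).$$
The sets that contain a pair of $\mu$-load above $4L$ have mass at most $2\sum_e(\mu(e)-2L)_+$. So $\mu$ is $\delta_0$-unsaturated with probability $1-o(1)$.

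Let $\bar X$ be the underlying set of $X$. The projection of the query window is $\pi\bar X\cup Z$, and that window has $o(m)$ unmarked arrivals in expectation. So the event
$$\mathcal E=\big\{\,|f(\pi\bar X\cup Z)\,\triangle\,\bar X|\le\delta_0m\,\big\}$$
has probability $1-o(1)$.

Compare the conditional law of $(\bar X,Z)$ given $\mathcal G$ with the product law in which $\bar X\sim\tau\mu$ and $Z$ keeps its conditional law. The expected divergence is at most $I_2+I_3=o(m)$. By (3), with probability $1-o(1)$ over $\mathcal G$, the event $\mathcal E$ has probability at least $e^{-\delta_0m}$ under the product law. Since $\mathcal G$ determines $f$, the randomized rule $G\mapsto f(G\cup Z)$ shows that $\mu$ is decodable.

**Step 4: the learner.** Let $U\subseteq H_{i+1}$ be the set of marked hyperedges that arrive in $(i,i+1]$. The learner knows $(Y_i,G_{i+1})$. It draws $(\Theta',U')$ from the conditional law of $(\Theta_k,U)$ given these data, and outputs $U'$.

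Let $\mu'$ be the source determined by $(Y_i,\Theta')$. The true pair and the sampled pair are exchangeable given the data. So $\mu$ and $\mu'$ are both decodable with probability $1-o(1)$.

By conditional independence,
$$I(U;\Theta'\mid\mathcal G)\le I(U,\Theta_k;\Theta'\mid Y_i)\le I(G_{i+1};\Theta'\mid Y_i)=I_1.$$
The conditional law of $U$ given $(\mathcal G,\Theta')$ therefore has expected divergence at most $I_1+I_3=o(m)$ from the law of a sample of $\mu$.

When both sources are decodable, let $\mathcal T,\mathcal T'$ be the sets that Theorem 2 assigns to $(\mu,\mu')$. They are determined by $(\mathcal G,\Theta')$. By (3), $U\in\mathcal T$ with probability $1-o(1)$. The symmetric argument gives $U'\in\mathcal T'$.

Both $\pi U$ and $\pi U'$ are within expected distance $o(m)$ of $G_{i+1}$. Theorem 2 now gives $|U\triangle U'|\le\varepsilon m/2$ with probability $1-o(1)$. Finally, $\mathbb E|H_{i+1}\setminus U|=o(m)$. So the learner's error is at most $\varepsilon m$ with probability $1-o(1)$, a contradiction. ∎

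**Corollary 2.** Draw the supervised learner's internal randomness in advance. Let $\mathcal F$ consist of the rules that it produces from training sets with at most $4km$ hyperedges in total. Then $\log|\mathcal F|\le Ckm\log n$.

Fix $\lambda\in\mathcal P$. With probability at least $1-\sqrt\delta$ over the internal randomness, the conditional failure probability is at most $\sqrt\delta$. The training set obeys the size bound with probability at least $\frac12$. In that case, therefore, some member of $\mathcal F$ $2\sqrt\delta$-solves $\tau\lambda$. Apply Theorem 4 with accuracy $\varepsilon/2$, and take $\delta$ small. ∎

### A.6 Proof of Theorem 5

**(a)** Split $n=3k$ nodes into rows, columns and symbols, and put $m=k^2$. A Latin square $\Lambda$ is a set of $m$ triples in which each pair of nodes appears at most once. Give each triple of $\Lambda$ intensity 1. The resulting source is bounded.

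There are at least $(k!)^{2k}/k^{m}\ge(k/e^2)^m$ Latin squares [19, Chapter 17]. At most $n!\,2^mk^{0.9m}$ of them share $m/10$ or more triples with some relabeling of a given square. Greedy selection gives a family of $k^{(0.1-o(1))m}$ squares in which distinct members share fewer than $m/10$ triples under every relabeling.

At any density in $[1,2]$, a sample has more than $m/2$ triples with high probability. A training hypergraph therefore identifies $\Lambda$. The query hypergraph is then exactly the set of triples of $\Lambda$ that are cliques.

Conversely, an estimate with error at most $m/10$ contains, with high probability, more than $0.4m$ triples of $\Lambda$ and at most $0.2m$ triples of any other member. So a successful unsupervised learner identifies $\Lambda$ with probability at least $\frac12$. Its input takes at most $2^{3Nm}$ values, so the family has at most $2\cdot2^{3Nm}$ members. This gives the bound on $N$. For $N=1$, the same argument rules out a subfamily of size $\lfloor e^{3m}\rfloor$.

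**(b)** Take a hub $o$ and $k=n-1$ other nodes. Both sources give intensity $\sqrt k$ to each pair $\{o,v\}$. For each pair of non-hub nodes $v,w$, the first source gives intensity 1 to $\{v,w\}$, and the second gives intensity 1 to $\{o,v,w\}$. Both have mass $m=\binom k2+k^{3/2}$.

Couple $\{v,w\}$ with $\{o,v,w\}$, and use the same pairs $\{o,v\}$ in both samples. Except with probability at most $ke^{-\sqrt k}$, all pairs $\{o,v\}$ are hyperedges. In that case the projections coincide, and either sample is determined by its projection once the source is known. One training hypergraph identifies the source with high probability, by whether it contains a triple.

For $N\le e^{\sqrt n/3}$, all $N$ coupled projections coincide with probability $1-o(1)$. The two query hypergraphs are at distance $(2-2/e+o(1))m>m$ with high probability. A common output therefore has error at least $m/2$ on one of them.

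**(c)** Let the first domain be a single source from (a). Obtain the second by replacing each sampled triple with its three pairs. The projections coincide, and each domain can be reconstructed exactly. One training hypergraph tells the domains apart. With high probability the coupled hypergraphs are at distance greater than $m$, so the argument of (b) applies for every $N$. ∎
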